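\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\AM}{{\rm AM}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\newcommand{\alg}[1]{{\small\sf #1}}

\title{Error Feedback Beats Gradient Descent:\\ From Contraction to Instance Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error feedback with a greedy compressor, such as Top$K$ or Rank$K$, saves a great deal of communication in practice. Its general theory predicts no saving over uncompressed gradient descent (\alg{GD}). We show that the saving is provable and identify the smoothness constants that determine it. First, the unmodified \alg{EF21} method improves on \alg{GD} by a factor of up to $\sqrt d$ on nonconvex problems and up to $d$ on convex ones, even with one client and dense gradients. Both of our stepsize ranges are tight up to absolute constants. Second, we design a deterministic multilevel variant that is \emph{instance optimal}. On every smooth nonconvex problem it has the round complexity of \alg{GD}, and it sends at most $O(\log d)$ times as much as the best clairvoyant sequence of sparse, or low-rank, updates that tracks the same gradients $O(\log d)$ times more accurately. Its complexity replaces the smoothness constant by the arithmetic mean of $d$ \emph{tail smoothness constants}, which the method need not know. Third, a randomized variant gains another factor of $\sqrt n$ with $n$ clients, up to logarithms. A lower bound for first-order methods with arbitrary compressors shows that this last rate is optimal up to logarithms.
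\end{abstract}

\section{Introduction}

Large models are trained on data spread over many machines, and the speed of training is often limited by how much these machines must upload. The underlying problem is
\begin{equation}\label{eq:main}
\min_{x\in\R^d}\Big\{f(x):=\avg f_i(x)\Big\},
\end{equation}
where client $i\in[n]$ holds the loss $f_i$ and communicates with a server. We seek a point with $\norm{\nabla f(x)}^2\le\varepsilon$. As is customary in the analysis of error feedback, we count what the clients send to the server.

Compression makes each round cheaper and usually increases the number of rounds. It is useful only if the first effect outweighs the second. This paper determines when that happens for greedy compressors.

\subsection{Greedy compression}

We treat sparsification and low-rank approximation together.

\begin{definition}[Atoms and greedy compressors]
In the \emph{sparse case}, an atom is a vector with at most one nonzero entry, $p:=d$, and $s_1(v)\ge\dots\ge s_p(v)$ are the absolute values of the entries of $v$. In the \emph{low-rank case}, $\R^d=\R^{d_1\times d_2}$, an atom is a matrix of rank at most one, $p:=\min\{d_1,d_2\}$, and the $s_j(v)$ are the singular values. The greedy compressor $\cT_m$ keeps the $m$ leading atoms of its argument. We write
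\[
\norm v_1:=\sum_j s_j(v),\qquad \norm v_\infty:=s_1(v),\qquad \norm v_0:=\#\{j:s_j(v)\ne0\},\qquad \norm v_{>m}:=\norm{v-\cT_m(v)},
\]
where $\norm\cdot$ is the Euclidean norm.
\end{definition}

So $\cT_K$ is Top$K$ or Rank$K$, and $\norm v_{>m}$ is the distance from $v$ to the set of sums of $m$ atoms. We measure communication in atoms. An uncompressed gradient costs $p$ of them.

Greedy compressors are biased, and they are made to work by error feedback \citep{seide,stich,powersgd}. Its standard modern form is \alg{EF21} \citep{ef21}:
\begin{equation}\label{eq:ef21}
x^{t+1}=x^t-\gamma g^t,\qquad g^t=\avg g_i^t,\qquad
g_i^{t+1}=g_i^t+\cT_K\big(\nabla f_i(x^{t+1})-g_i^t\big).
\end{equation}
Richt\'arik, Gasanov and Burlachenko \citep{reloaded} proved that \eqref{eq:ef21} needs $O((L+L_\AM p/K)/\varepsilon)$ rounds. Here $L$ is the smoothness constant of $f$, and $L_\AM\ge L$ is the arithmetic mean of those of the $f_i$. This amounts to $O(pL_\AM/\varepsilon)$ atoms per client, whereas \alg{GD} needs $O(pL/\varepsilon)$. They single out this lack of any gain as the weakness of the theory. The one exception they list requires features that occur on few clients \citep{rare}.

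Their analysis uses only the contraction property $\norm v_{>K}^2\le(1-K/p)\norm v^2$. That property cannot yield more. There are lower bounds for general contractive compressors \citep{huang}, and tight analyses of \alg{EF21} under it \citep{tight}. Any gain must come from greediness itself.

\subsection{Assumptions}

Our standing assumptions are those of \citep{reloaded}.

\begin{assumption}\label{as:smooth}
The function $f$ is $L$-smooth, and each $f_i$ is $L_i$-smooth.
\end{assumption}

\begin{assumption}\label{as:lower}
We have $f^*:=\inf f>-\infty$. We write $\Delta:=f(x^0)-f^*$.
\end{assumption}

The following constants describe the same smoothness in more detail.

\begin{definition}[Refined smoothness constants]
Let $D_i(x,y):=\nabla f_i(x)-\nabla f_i(y)$, and let $N_i,M_i>0$ satisfy
\[
\norm{D_i(x,y)}_1\le N_i\norm{x-y},\qquad \norm{D_i(x,y)}_1\le M_i\norm{x-y}_\infty\qquad\text{for all }x,y.
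\]
The \emph{tail smoothness constants} of $f_i$, and their sum, are
\[
L_{i,m}:=\sup_{x\ne y}\frac{\norm{D_i(x,y)}_{>m}}{\norm{x-y}},\qquad S_i:=\sum_{m=0}^{p-1}L_{i,m}.
\]
The subscript $\AM$ denotes the arithmetic mean over the clients.
\end{definition}

This adds no assumption. Since $\norm v_{>m}\le\norm v_1/\sqrt{m+1}$, the smallest valid constants satisfy
\begin{equation}\label{eq:compare}
M_i\le\sqrt p\,N_i\le pL_i,\qquad S_i\le\min\{2\sqrt p\,N_i,\ pL_i\}.
\end{equation}
Section~\ref{sec:examples} gives standard models for which $M_i$, $N_i$ and $S_i$ are all of order $L_i$, up to a logarithm.

\subsection{Summary of contributions}

We obtain four results; see also Table~\ref{tab}.
\begin{itemize}
\item[i)] \emph{\alg{EF21} beats \alg{GD}.} The factor $pL_\AM$ in \citep{reloaded} can be replaced by $\sqrt p\,N_\AM$, and for convex losses by $M_\AM$ (Theorems~\ref{thm:nonconvex} and~\ref{thm:convex}). Only the stepsize changes.
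\item[ii)] \emph{Both stepsize ranges are tight} up to absolute constants (Theorem~\ref{thm:tight}). In particular, nonconvexity really costs \alg{EF21} a factor of $\sqrt p$.
\item[iii)] \emph{Multilevel error feedback is instance optimal}, up to logarithms, in the sense of Theorem~\ref{thm:ml}. It needs $\widetilde O(p+S_\AM\Delta/\varepsilon)$ atoms per client, and its only problem-dependent input is $L$.
\item[iv)] \emph{The tail constants determine the optimal complexity.} Randomization divides the leading term by $\sqrt n$ (Theorem~\ref{thm:rand}), and no compressor can do substantially better (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Method & Type & Atoms per client\\
\midrule
\alg{GD} & deterministic & $pL\,\Delta/\varepsilon$\\
\alg{EF21} \citep{reloaded} & deterministic & $pL_\AM\,\Delta/\varepsilon$\\
\alg{MARINA} \citep{marina} (sparse case) & randomized & at least $pL_\AM\,\Delta/(\sqrt n\,\varepsilon)$\\
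\midrule
\alg{EF21} (Theorem~\ref{thm:nonconvex}) & deterministic & $\sqrt p\,N_\AM\,\Delta/\varepsilon$\\
\alg{EF21}, convex and $\mu$-P\L{} (Theorem~\ref{thm:convex}) & deterministic & $(p+M_\AM/\mu)\log(1/\varepsilon)$\\
\alg{EF21-ML} (Theorem~\ref{thm:ml}) & deterministic & $S_\AM\,\Delta/\varepsilon$\\
Randomized variant (Theorem~\ref{thm:rand}) & randomized & $S_\AM\,\Delta/(\sqrt n\,\varepsilon)$\\
\bottomrule
\end{tabular}
\caption{Communication guarantees, without constants or the initial upload. Logarithmic factors are omitted in the last two rows.}\label{tab}
\end{table}

\paragraph{Related work.}
Unbiased compressors were already known to exploit structure. Sampling atoms in proportion to their size gives variance at most $\norm v_1^2/K$ \citep{wangni,atomo}, and known smoothness matrices can be built into the compressor \citep{matrices}. Shared random projections give rates in terms of the trace of the Hessian \citep{core}. Those rates can be smaller than our deterministic ones, but they do not improve with $n$ and say nothing about greedy compression. Sahu et al.\ \citep{sahu} show that hard thresholding minimizes the total compression error of a fixed list of inputs. Our comparison is instead with all ways of tracking the gradients, in the spirit of competitive online tracking \citep{yizhang}. Event-triggered uploads appear in \citep{lag}. We credit other borrowed ideas where they are used.

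\section{From Contraction to Instance Optimality in Five Steps}

\subsection{Step 1: What contraction overlooks}

\begin{example}\label{ex:sep}
Let $n=1$ and $f(x)=\sum_j\varphi_j(x_j)$, where $\varphi_j$ is $h_j$-smooth and $h_1\ge\dots\ge h_d$. In the sparse case we may take
\[
L=h_1,\qquad N_1=\Big(\sum_jh_j^2\Big)^{1/2},\qquad M_1=\sum_jh_j,\qquad\text{and we have}\quad L_{1,m}\le h_{m+1}.
\]
So $dL$, $\sqrt d\,N_1$ and $M_1$ equal $d$ times the maximum, the quadratic mean and the arithmetic mean of the $h_j$, and $S_1\le M_1$. If few $h_j$ are large, then few partial derivatives change quickly. Top$K$ should be able to follow them, however dense the gradient is.
\end{example}

A random choice of coordinates cannot do this. Take $f(x)=Lx_1^2/2$ and replace Top$K$ by Rand$K$, which has the same contraction parameter $\alpha=K/d$. From one refresh of the first coordinate to the next, the gradient is multiplied by $1-\gamma L\tau$, where $\tau$ is geometric with mean $1/\alpha$. This factor has second moment above one when $\gamma>2\alpha/L$.

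The next lemma captures the difference. It is a deterministic counterpart of the variance bound $\norm v_1^2/K$, related to herding \citep{herding}.

\begin{lemma}[Greedy step]\label{lem:greedy}
Let $v=e+D$, $e^+=v-\cT_K(v)$ and $\theta=s_K(v)$. Then $\norm{e^+}_\infty\le\theta$ and
\[
\norm{e^+}^2+\frac K2\theta^2\le\norm e^2+\frac2K\norm D_1^2 .
\]
\end{lemma}

In \alg{EF21}, $e$ is a client's current error and $D$ is the change in its gradient. The dimension does not appear.

\subsection{Step 2: New theory for EF21}

\begin{theorem}[\textbf{Nonconvex losses}]\label{thm:nonconvex}
Consider \alg{EF21} with $\cT_K$. Let Assumptions~\ref{as:smooth}--\ref{as:lower} hold, set $G^0:=\avg\frac{N_\AM}{N_i}\norm{g_i^0-\nabla f_i(x^0)}^2$, and let
\[
0<\gamma\le\Big(L+\frac{2\sqrt p\,N_\AM}{K}\Big)^{-1}.
\]
Then for every $T\ge1$,
\[
\frac1T\sum_{t=0}^{T-1}\norm{\nabla f(x^t)}^2\le\frac{2\Delta}{\gamma T}+\frac{3pG^0}{KT}.
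\]
\end{theorem}

With $K=1$ and exact initialization, each client sends $O(p+\sqrt p\,N_\AM\Delta/\varepsilon)$ atoms. By \eqref{eq:compare}, this is never worse in order than \citep{reloaded}, and it can be $\sqrt p$ times better than \alg{GD}. For convex losses, the dimension leaves the stepsize altogether.

\begin{theorem}[\textbf{Convex losses}]\label{thm:convex}
Consider \alg{EF21} with $\cT_K$. Let Assumptions~\ref{as:smooth}--\ref{as:lower} hold, let each $f_i$ be convex, and let
\[
0<\gamma\le\Big(L+\frac{3M_\AM}{K}\Big)^{-1}.
\]
Then $\sum_t\norm{\nabla f(x^t)}^2<\infty$. If also the Polyak--\L ojasiewicz (P\L) inequality $\norm{\nabla f}^2\ge2\mu(f-f^*)$ holds, then
\[
\norm{\nabla f(x^T)}^2\le\Big(1-\min\Big\{\frac K{16p},\frac{\gamma\mu}2\Big\}\Big)^T
\Big(\norm{\nabla f(x^0)}^2+\frac{K\Delta}{4\gamma p}+\Big(1+\frac K2\Big)G^0\Big),
\]
where now $G^0:=\avg\frac{M_\AM}{M_i}\norm{g_i^0-\nabla f_i(x^0)}^2$.
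\end{theorem}

With $K=1$, each digit of accuracy costs $O(p+M_\AM/\mu)$ atoms, compared with $O(pL/\mu)$ for \alg{GD}.

\subsection{Step 3: Where EF21 stops}

Suppose that $k\ge K$ coordinates have curvature $L$ and the others have none. The two theorems allow $\gamma=K/(3L\sqrt{kd})$ and $\gamma=K/(4Lk)$, respectively. Neither value can be raised by more than an absolute constant.

\begin{theorem}[\textbf{Tightness}]\label{thm:tight}
Consider \alg{EF21} with Top$K$ and $n=1$. Let $L>0$, and let $k\le d$ be a multiple of $K$. Suppose that
\begin{itemize}
\item[(a)] $\gamma\ge 2K/(Lk)$, or
\item[(b)] $k\le d/81$ and $\gamma\ge18K/(L\sqrt{kd})$.
\end{itemize}
Then there are an $L$-smooth function $f$, bounded below and with $N_1\le\sqrt kL$ and $M_1\le kL$, and an initialization $(x^0,g^0)$, such that $\norm{\nabla f(x^t)}\ge1$ for all $t\ge1$. In case (a), $f$ is a convex quadratic.
\end{theorem}

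The failure in (b) is starvation. The fast coordinates take the whole budget in every round, so many small errors, which together are large, are never corrected.

\subsection{Step 4: From one estimator to a hierarchy}

To prevent starvation, each client keeps one gradient estimator for each scale of sparsity. Put
\[
J:=\lceil\log_2(p+1)\rceil,\qquad m_\ell:=2^\ell-1\quad(0\le\ell\le J),
\]
so that $m_0=0$ and $\cT_{m_J}$ is the identity. The estimator at level $\ell$ must be accurate apart from $m_\ell$ atoms. When it fails this test, it is rebuilt from the next level by one greedy step. The schedule resembles the logarithmic method for dynamic data structures \citep{bentley}. We call the result \alg{EF21-ML} (Algorithm~\ref{alg:ml}).

\begin{algorithm}[t]
\caption{\alg{EF21-ML}: Multilevel Error Feedback}\label{alg:ml}
\begin{algorithmic}[1]
\STATE {\bf Input:} $x^0$, $L$, $\varepsilon$
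\STATE {\bf Initialize:} $\delta=\sqrt\varepsilon/(6J)$, and $g_{i,\ell}=0$ for $0\le\ell\le J$ on client $i$ and on the server
\FOR{$t=0,1,2,\dots$}
\STATE The server broadcasts $x^t$
\FOR{each client $i$ in parallel, and $\ell=J-1,\dots,0$ in this order}
\IF{$\norm{\nabla f_i(x^t)-g_{i,\ell}}_{>m_\ell}>2(J-\ell)\delta$}
\STATE Send $\ell$ and $u=\cT_{m_{\ell+1}}(\nabla f_i(x^t)-g_{i,\ell+1})$; both sides set $g_{i,\ell}=g_{i,\ell+1}+u$
\ENDIF
\ENDFOR
\STATE The server forms $g^t=\avg g_{i,0}$
\STATE {\bf If} $\norm{g^t}\le\frac23\sqrt\varepsilon$, {\bf output} $x^t$; {\bf otherwise} set $x^{t+1}=x^t-\frac1{2L}g^t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We compare each client with a competitor who sees all of its gradients in advance.

\begin{definition}[Clairvoyant cost]
For points $x^0,\dots,x^T$, let
\[
{\rm OPT}_i(\delta):=\min\Big\{\sum_{t=0}^T\norm{z^t-z^{t-1}}_0\ :\ z^{-1}=0,\ \ \norm{z^t-\nabla f_i(x^t)}\le\delta\ \text{ for }0\le t\le T\Big\}.
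\]
\end{definition}

The competitor may choose any atoms and any values, and may split its budget among the rounds in any way.

\begin{theorem}[\textbf{Instance optimality}]\label{thm:ml}
Let Assumptions~\ref{as:smooth}--\ref{as:lower} hold. Then \alg{EF21-ML} stops at a time $T\le18L\Delta/\varepsilon$, and $\norm{\nabla f(x^T)}^2\le\varepsilon$. The total number of atoms sent by client $i$ is at most
\[
\min\Big\{\,2J\cdot{\rm OPT}_i(\delta),\quad 4p+72J\,\frac{S_i\Delta}{\varepsilon}\,\Big\}.
\]
\end{theorem}

The first bound compares along the method's own iterates, against a competitor held to the tolerance $\delta=\sqrt\varepsilon/(6J)$. In that sense, any structure that sparse or low-rank updates could exploit is exploited automatically, even if it is present only along the trajectory. The second bound removes the loss exhibited by Theorem~\ref{thm:tight}(b). In Example~\ref{ex:sep} it gives the arithmetic mean of the $h_j$ without convexity.

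\subsection{Step 5: Many clients, and a matching lower bound}

Unbiased compressors benefit from averaging over the clients. The same levels let us add this gain to ours. Split $v$ into the bands $b_\ell:=\cT_{m_{\ell+1}}(v)-\cT_{m_\ell}(v)$. For $\nu>0$, let
\[
\cQ(v):=\sum_{\ell<J:\,b_\ell\ne0}\frac{\xi_\ell}{\pi_\ell}\,b_\ell,\qquad \pi_\ell:=\min\{1,\norm{b_\ell}/\nu\},
\]
with independent $\xi_\ell\sim{\rm Bernoulli}(\pi_\ell)$. Let $t^-$ be $t$ with its lowest nonzero binary digit cleared. Starting from $g^0=\nabla f(x^0)$, and using independent copies of $\cQ$, run
\begin{equation}\label{eq:rand}
x^{t}=x^{t-1}-\frac1Lg^{t-1},\qquad g^t=g^{t^-}+\avg\cQ\big(\nabla f_i(x^t)-\nabla f_i(x^{t^-})\big).
\end{equation}
Multilevel debiasing of Top$K$ appears in \citep{mlmc}, and tree-structured gradient estimators appear in \citep{asi}.

\begin{theorem}[\textbf{Speedup in $n$}]\label{thm:rand}
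Let Assumptions~\ref{as:smooth}--\ref{as:lower} hold, and let $\varepsilon\le L\Delta$. Put $T=\lceil4L\Delta/\varepsilon\rceil$, $\Lambda=1+\lfloor\log_2T\rfloor$ and $\nu^2=2n\varepsilon/(J\Lambda)$. Then \eqref{eq:rand} satisfies $\frac1T\sum_{t<T}\E\norm{\nabla f(x^t)}^2\le\varepsilon$. The expected number of atoms sent by client $i$ is at most
\[
p+15\,J^{1/2}\Lambda^{3/2}\,\frac{S_i\Delta}{\sqrt n\,\varepsilon}.
\]
\end{theorem}

Could some other kind of compression do better? We answer this in the sparse case.

\begin{definition}[First-order protocol]
In each round the server names a point, based on the earlier messages and a shared random seed. Every client evaluates $f_i$ and $\nabla f_i$ at that point and sends a bit string, possibly empty. The string may be any function of the seed, the messages of earlier rounds, and all evaluations this client has made. Finally, the server names an output. The \emph{cost} is the total number of bits plus the number of rounds.
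\end{definition}

\begin{theorem}[\textbf{Lower bound}]\label{thm:lower}
There are absolute constants $C,c>0$ with the following property. Let $\lambda_0\ge\dots\ge\lambda_{d-1}\ge0$ and $m\in[d]$, and suppose that
\[
\tau:=\frac{\lambda_{m-1}\Delta}{\sqrt n\,\varepsilon}\ge C,\qquad m\ge C\log^2(n\tau).
\]
Consider all instances with $f(0)-f^*\le\Delta$ and $L_{i,j}\le\lambda_j$ for all $i,j$. Any first-order protocol that solves each of them with probability at least $1/2$ has worst-case cost at least
\[
\frac{c}{\log^2\tau\,\log(2n+1)}\cdot\frac{\sqrt n\;m\lambda_{m-1}\,\Delta}{\varepsilon}.
\]
\end{theorem}

Note that $\max_mm\lambda_{m-1}\ge\sum_j\lambda_j/(1+\ln d)$. Suppose that the maximizing $m$ satisfies the two conditions, and charge logarithmically many bits per coordinate, as usual. Then Theorem~\ref{thm:lower} matches the leading term of Theorem~\ref{thm:rand}, summed over the clients, up to logarithms. For bounded $n$, it also matches the deterministic \alg{EF21-ML}. This covers the flat profile $\lambda_j\equiv L$, for which neither our method nor any other can substantially beat \alg{GD} with a bounded number of clients.

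\section{Examples}\label{sec:examples}

Our results are theoretical, so in place of experiments we compute the constants for two common models. Below, $\E_a$ is the average over the examples of client $i$, and each loss $\varphi_a$ is $\beta$-smooth and possibly nonconvex.

\subsection{Linear models and Top$K$}

Let $f_i(x)=\E_a\varphi_a(\ip ax)$. Then $\norm{D_i(x,y)}_1\le\beta\,\E_a|\ip a{x-y}|\,\norm a_1$. If every example is an $s$-sparse unit vector, we may take $M_i=\beta s$ and $N_i=\beta\sqrt s$. In contrast to \citep{rare}, every feature may occur on every client. A single frequent feature can already make $L$ of order $\beta$. The gain of \alg{EF21} over \alg{GD} is then of order $\sqrt{d/s}$, and up to $d/s$ for convex losses.

\subsection{Dense layers and Rank$K$}

Let $f_i(W)=\E_a\varphi_a(Wa)$, and let $\Sigma=\E_aaa^\top$ have eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. By the Cauchy--Schwarz inequality,
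\[
\ip{D_i(W,W')}Z\le\beta\,\norm{(W-W')\Sigma^{1/2}}\,\norm{Z\Sigma^{1/2}} .
\]
The quantity $\norm{Z\Sigma^{1/2}}^2$ is at most $\sigma_1\norm Z^2$ and at most $({\rm tr}\,\Sigma)\norm Z_\infty^2$. It is at most $\sigma_{m+1}\norm Z^2$ if $Z$ vanishes on the $m$ leading eigenvectors of $\Sigma$. Hence we may take
\[
L_i=\beta\sigma_1,\qquad M_i=\beta\,{\rm tr}\,\Sigma,\qquad N_i=\beta\sqrt{\sigma_1{\rm tr}\,\Sigma},\qquad\text{and}\quad L_{i,m}\le\beta\sqrt{\sigma_1\sigma_{m+1}} .
\]
No sparsity is needed. If $\sigma_m=m^{-2}$, then $L_i,M_i,N_i=O(\beta)$ and $S_i=O(\beta\log p)$. Thus \alg{EF21-ML} has the round complexity of \alg{GD}, but after an initial $O(p)$ atoms, its bound amounts to $O(\log^2p)$ rank-one matrices per round in place of $p$.

\appendix

\section{Basic Results and Lemmas}

In both the sparse and the low-rank case, $\norm\cdot_1$ and $\norm\cdot_\infty$ are dual norms, $\norm v^2\le p\norm v_\infty^2$, and $\norm\cdot_0$ is subadditive. Being a distance to a set, $\norm\cdot_{>m}$ is $1$-Lipschitz with respect to $\norm\cdot$.

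\begin{lemma}[Descent lemma \citep{page}]\label{lem:descent}
If $f$ is $L$-smooth and $x^+=x-\gamma g$, then
\[
f(x^+)\le f(x)-\frac\gamma2\norm{\nabla f(x)}^2-\Big(\frac1{2\gamma}-\frac L2\Big)\norm{x^+-x}^2+\frac\gamma2\norm{g-\nabla f(x)}^2.
\]
\end{lemma}

\begin{lemma}[Cocoercivity {\citep[Theorem 2.1.5]{nesterov}}]\label{lem:coco}
Let $\varphi$ be convex on $\R^d$, and let $\nabla\varphi$ be $M$-Lipschitz from some norm to its dual norm $\norm\cdot_*$. Then $\norm{\nabla\varphi(x)-\nabla\varphi(y)}_*^2\le M\ip{\nabla\varphi(x)-\nabla\varphi(y)}{x-y}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Clearly $\norm{e^+}_\infty\le\theta$. Let $u$ be $v$ with its $K$ leading atoms shrunk to size $\theta$. Then $\norm u_\infty=\theta$, $\norm u^2=\norm{e^+}^2+K\theta^2$, and
\[
\norm u^2\le\ip uv=\ip ue+\ip uD\le\tfrac12\norm u^2+\tfrac12\norm e^2+\theta\norm D_1 .
\]
So $\norm{e^+}^2+K\theta^2\le\norm e^2+2\theta\norm D_1$. Now use $2\theta\norm D_1\le\frac K2\theta^2+\frac2K\norm D_1^2$.
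\end{proof}

\section{Proofs of Theorems~\ref{thm:nonconvex} and~\ref{thm:convex} (New Theory for EF21)}

Put $\alpha:=K/p$, $r^t:=x^{t+1}-x^t$, $e_i^t:=\nabla f_i(x^t)-g_i^t$ and $D_i^t:=D_i(x^{t+1},x^t)$. Let $e^t$ and $D^t$ be the averages over $i$. Let $\theta_i^0:=\norm{e_i^0}_\infty$ and $\theta_i^{t+1}:=s_K(e_i^t+D_i^t)$.

\subsection{A lemma}

We weight the clients as in \citep{reloaded}.

\begin{lemma}\label{lem:weighted}
For weights $w_i>0$ with mean one, let $G^t:=\avg\norm{e_i^t}^2/w_i$ and $\Theta^t:=\avg(\theta_i^t)^2/w_i$. Then
\begin{gather}
\norm{e^t}^2\le G^t\le p\,\Theta^t,\qquad \norm{e^t}_\infty^2\le\Theta^t,\label{eq:w1}\\
G^{t+1}+\frac K2\Theta^{t+1}\le G^t+\frac2K\cdot\avg\frac{\norm{D_i^t}_1^2}{w_i}.\label{eq:w2}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:ef21}, $e_i^{t+1}=v-\cT_K(v)$ with $v=e_i^t+D_i^t$. Lemma~\ref{lem:greedy} gives \eqref{eq:w2} and $\norm{e_i^t}_\infty\le\theta_i^t$. Then \eqref{eq:w1} follows from the triangle inequality and the Cauchy--Schwarz bound $(\avg a_i)^2\le\avg a_i^2/w_i$.
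\end{proof}

\subsection{Main result for nonconvex losses}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
Take $w_i=N_i/N_\AM$. Lemma~\ref{lem:weighted} gives
\[
\Big(1+\frac\alpha2\Big)G^{t+1}\le G^t+\frac{2N_\AM^2}K\norm{r^t}^2 .
\]
With $A:=2\sqrt p\,N_\AM/K$, summation yields $\sum_{t<T}G^t\le(1+2/\alpha)G^0+A^2\sum_{t<T}\norm{r^t}^2$. By Lemma~\ref{lem:descent} and \eqref{eq:w1},
\[
\sum_{t<T}\norm{\nabla f(x^t)}^2\le\frac{2\Delta}\gamma+\frac{3G^0}\alpha-\Big(\frac1{\gamma^2}-\frac L\gamma-A^2\Big)\sum_{t<T}\norm{r^t}^2 .
\]
The bracket is nonnegative because $1/\gamma\ge L+A$.
\end{proof}

\subsection{Main result for convex losses}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Write $M=M_\AM$ and take $w_i=M_i/M$. Let $c^t:=\ip{D^t}{r^t}\ge0$. Lemma~\ref{lem:coco} gives $\norm{D_i^t}_1^2\le M_i\ip{D_i^t}{r^t}$ and $\norm{D^t}^2\le Lc^t$. Therefore
\begin{equation}\label{eq:coco}
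\norm{D^t}_1^2\le\avg\frac{\norm{D_i^t}_1^2}{w_i}\le Mc^t .
\end{equation}
We include the squared gradient norm in the Lyapunov function. Since $\nabla f(x^t)=e^t-r^t/\gamma$,
\begin{align*}
\norm{\nabla f(x^{t+1})}^2-\norm{\nabla f(x^t)}^2
&=-\frac2\gamma c^t+2\ip{e^t}{D^t}+\norm{D^t}^2\\
&\le-\frac2\gamma c^t+2\sqrt{\Theta^tMc^t}+Lc^t
\le\frac K4\Theta^t-\Big(\frac2\gamma-L-\frac{4M}K\Big)c^t .
\end{align*}
Let $\Phi^t:=\norm{\nabla f(x^t)}^2+G^t+\frac K2\Theta^t$. Adding \eqref{eq:w2} and using \eqref{eq:coco}, we get
\[
\Phi^{t+1}\le\Phi^t-\frac K4\Theta^t-\Big(\frac2\gamma-L-\frac{6M}K\Big)c^t\le\Phi^t-\frac K4\Theta^t .
\]
Lemma~\ref{lem:descent} and \eqref{eq:w1} give $f(x^{t+1})\le f(x^t)-\frac\gamma2\norm{\nabla f(x^t)}^2+\frac{\gamma p}2\Theta^t$. Hence $\Psi^t:=\Phi^t+\frac\alpha{4\gamma}(f(x^t)-f^*)$ satisfies
\[
\Psi^{t+1}\le\Psi^t-\frac K8\Theta^t-\frac\alpha8\norm{\nabla f(x^t)}^2,
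\]
which proves summability. By \eqref{eq:w1} and the P\L{} inequality,
\[
\frac K8\Theta^t\ge\frac\alpha{16}G^t+\frac18\cdot\frac K2\Theta^t,\qquad
\frac\alpha8\norm{\nabla f(x^t)}^2\ge\frac\alpha{16}\norm{\nabla f(x^t)}^2+\frac{\gamma\mu}2\cdot\frac\alpha{4\gamma}(f(x^t)-f^*).
\]
So $\Psi^{t+1}\le(1-\min\{\alpha/16,\gamma\mu/2\})\Psi^t$. Finally, $\Theta^0\le G^0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tight} (Tightness)}

Split the first $k$ coordinates into $m:=k/K$ blocks of size $K$. In both constructions, Top$K$ selects block $b\in[m]$ exactly at the times $t\equiv b\pmod m$, with no ties.

\begin{proof}[Proof of (a)]
Let $h:=2/(\gamma m)\le L$ and $f(x):=\frac h2\sum_{j\le k}x_j^2$. For $j$ in block $b$, take $g_j^0=1$ and $hx_j^0=1-2(m-b)/m$. Set the other entries to zero.

In each round, $hx_j$ changes by $-2g_j/m$, so the error $|hx_j-g_j|$ grows by $2/m$. At time $b$, the error in block $b$ reaches $2$ and all other errors are smaller. That block is selected, its entries of $g$ change sign, and its error returns to zero. By induction, this repeats every $m$ rounds. At every time $t\ge1$, the selected coordinates have $|\nabla_jf(x^t)|=1$.
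\end{proof}

\begin{proof}[Proof of (b)]
Let $a:=9\sqrt{k/d}\le1$. Let $\varphi'$ be periodic and piecewise linear. It falls from $-1$ at $0$ to $-1-a$ at $\gamma m$, and returns to $-1$ over the next interval, of length $\gamma m(1+a)$. Its Lipschitz constant is $a/(\gamma m)\le L/2$. Define
\[
f_0(x):=\sum_{j\le k}\varphi(x_j)+\frac a3\sum_{j>k}x_j+{\rm const}.
\]
For $j$ in block $b$, take $x_j^0=\gamma(m-b)$ and $g_j^0=-1$. For $j>k$, take $x_j^0=0$ and $g_j^0=-a/3$. Choose the constant so that $f_0(x^0)=0$.

Run \alg{EF21} on $f_0$. The error of a coordinate $j\le k$ grows by $a/m$ per round and reaches $a$ at its scheduled time, when $g_j$ switches between $-1$ and $-1-a$. The error of a coordinate $j>k$ is always $2a/3$, so it is never selected. In one round, the first $k$ coordinates decrease $f_0$ by at most $k\gamma(1+a)^2\le4k\gamma$. The others increase it by $(d-k)\gamma a^2/9\ge4.5k\gamma$. Thus $f_0(x^t)\ge0$ for all $t$, and $\norm{\nabla f_0(x^t)}\ge1$.

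To obtain a function that is bounded below, let $f:=\psi\circ f_0$, where $\psi(s)=s$ for $s\ge0$ and $\psi(s)=(e^{\eta s}-1)/\eta$ for $s<0$. Then $f\ge-1/\eta$, and the trajectory is unchanged. Since $0<\psi'\le1$ and $\psi'$ is $\eta$-Lipschitz, for $q\in\{1,2\}$ we have
\[
\norm{\nabla f(x)-\nabla f(y)}_q\le\norm{\nabla f_0(x)-\nabla f_0(y)}_q+\eta\,\sup\norm{\nabla f_0}_q\,\sup\norm{\nabla f_0}\,\norm{x-y}.
\]
The suprema are finite, and $f_0$ satisfies each of the three required smoothness bounds with a factor $2$ to spare. So $f$ satisfies them for small $\eta>0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ml} (Instance Optimality)}

\subsection{A lemma}

Fix a client and omit its index. Put $y^t:=\nabla f_i(x^t)$ and $y^{-1}:=0$. We say that a level \emph{fires} when it sends a message, and we treat the initialization as a free firing of every level at time $-1$.

\begin{lemma}\label{lem:levels}
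After the updates of round $t$, we have $\norm{y^t-g_0}\le2J\delta$. If $s<t$ are consecutive firing times of level $\ell$, then $\norm{y^t-y^s}_{>m_\ell}>2\delta$.
\end{lemma}

\begin{proof}
We show by downward induction on $\ell$ that, once level $\ell$ has been processed,
\[
\norm{y^t-g_\ell}_{>m_\ell}\le2(J-\ell)\delta .
\]
For $\ell=J$ both sides vanish. If level $\ell$ does not fire, the inequality is its test. If it fires, then
\begin{equation}\label{eq:fresh}
\norm{y^t-g_\ell}=\norm{y^t-g_{\ell+1}}_{>m_{\ell+1}}\le2(J-\ell-1)\delta .
\end{equation}
The case $\ell=0$ is the first claim.

For the second claim, let $g_\ell$ be the value assigned at time $s$. It satisfies \eqref{eq:fresh} with $y^s$, also when $s=-1$, and it fails the test at time $t$. Therefore
\[
\norm{y^t-y^s}_{>m_\ell}\ge\norm{y^t-g_\ell}_{>m_\ell}-\norm{y^s-g_\ell}>2\delta .\qedhere
\]
\end{proof}

\subsection{Main result}

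\begin{proof}[Proof of Theorem~\ref{thm:ml}]
\emph{Convergence.} By Lemma~\ref{lem:levels}, $\norm{g^t-\nabla f(x^t)}\le\sqrt\varepsilon/3$, so the output is correct. Before the method stops, this error is at most $\norm{g^t}/2$. Hence
\[
f(x^{t+1})\le f(x^t)-\frac{\ip{\nabla f(x^t)}{g^t}}{2L}+\frac{\norm{g^t}^2}{8L}\le f(x^t)-\frac{\norm{g^t}^2}{8L}.
\]
Thus $\sum_{t<T}\norm{g^t}^2\le8L\Delta$. Since $\norm{g^t}>\frac23\sqrt\varepsilon$ for $t<T$, we get
\[
T\le\frac{18L\Delta}\varepsilon,\qquad P:=\sum_{t<T}\norm{x^{t+1}-x^t}\le\frac{6\Delta}{\sqrt\varepsilon}.
\]

\emph{First bound.} Let $(z^t)$ attain ${\rm OPT}_i(\delta)$. For consecutive firing times $s<t$ of level $\ell$, Lemma~\ref{lem:levels} gives
\[
\norm{z^t-z^s}_{>m_\ell}\ge\norm{y^t-y^s}_{>m_\ell}-2\delta>0 .
\]
So the competitor pays at least $m_\ell+1=2^\ell$ atoms during $(s,t]$, while the firing at time $t$ costs fewer than $2^{\ell+1}$. For a fixed level these intervals are disjoint. Each of the $J$ levels therefore costs at most $2\,{\rm OPT}_i(\delta)$.

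\emph{Second bound.} Lemma~\ref{lem:levels} also gives $L_{i,m_\ell}\norm{x^t-x^s}>2\delta$ when $s\ge0$. So level $\ell$ fires at most $1+L_{i,m_\ell}P/(2\delta)$ times. We have $\sum_{\ell<J}2^{\ell+1}\le4p$. Since $L_{i,m}$ is nonincreasing in $m$, also $\sum_{\ell<J}2^\ell L_{i,m_\ell}\le2S_i$. The total is at most
\[
4p+\frac{2S_iP}\delta\le4p+72J\,\frac{S_i\Delta}\varepsilon .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:rand} (Speedup in $n$)}

\begin{proof}
The operator $\cQ$ is unbiased, with variance $\sum_\ell\norm{b_\ell}(\nu-\norm{b_\ell})_+\le J\nu^2/4$. The error $g^t-\nabla f(x^t)$ is the sum of the averaged compression errors made at the times $t,t^-,(t^-)^-,\dots$. There are at most $\Lambda$ such positive times, and they are deterministic. These errors are martingale differences, and the clients compress independently. Hence
\[
\E\norm{g^t-\nabla f(x^t)}^2\le\frac{\Lambda J\nu^2}{4n}=\frac\varepsilon2 .
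\]
Lemma~\ref{lem:descent} with $\gamma=1/L$ now gives $\frac1T\sum_{t<T}\E\norm{\nabla f(x^t)}^2\le2L\Delta/T+\varepsilon/2\le\varepsilon$. Consequently, the path length $P=\sum_{t<T}\norm{g^t}/L$ satisfies $\E P\le2T\sqrt\varepsilon/L\le10\Delta/\sqrt\varepsilon$.

The band $b_\ell$ of $v$ has at most $2^\ell$ atoms and norm at most $\norm v_{>m_\ell}$. Given the past, the expected size of the message of client $i$ at time $t\ge1$ is thus at most
\[
\sum_{\ell<J}2^\ell\,\frac{L_{i,m_\ell}\norm{x^t-x^{t^-}}}\nu\le\frac{2S_i}\nu\norm{x^t-x^{t^-}} .
\]
The intervals $(t^-,t]$ have at most $\Lambda$ different lengths, and those of equal length are disjoint. So $\sum_t\norm{x^t-x^{t^-}}\le\Lambda P$. Including the initial upload, the expected total is at most $p+20S_i\Lambda\Delta/(\nu\sqrt\varepsilon)$. Substituting $\nu$ finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} (Lower Bound)}

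We build a function whose hidden directions must be found one after another, as in \citep{carmon}. A binary tree fits this chain into $m$ coordinates. Each direction is spread over all the clients, an idea used in distributed mean estimation \citep{braverman} and in finite-sum lower bounds \citep{hiding}. All implied constants are absolute.

\subsection{Construction}

Take a complete binary tree of height $H\ge1$. Number its $V=2^{H+1}-1$ nodes in post-order, so that the root is node $V$. An internal node $w$ has left child $w0$ and right child $w1$.

The variable $x$ consists of $2H+1$ blocks in $\R^k$. The root has its own block. At each lower height, all left children share one block and all right children share another. For a node $w$ of height $h$, let $a_w$ be its block multiplied by $2^{-h/2}$.

Draw independent vectors $X_{w,i}\sim\mathcal N(0,I_k)$, and put $\kappa_w:=\sum_iX_{w,i}/\sqrt{nk}$. With $\rho(a):=a/\sqrt{1+\norm a^2}$, define
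\[
q_w(x):=\ip{\rho(a_w)}{\kappa_w},\qquad y_{w,i}(x):=\sqrt{n/k}\,\ip{\rho(a_w)}{X_{w,i}},
\]
so that $\avg y_{w,i}=q_w$. Call the draw \emph{good} if $\norm{X_{w,i}}\le2\sqrt k$ and $|\norm{\kappa_w}-1|\le0.01$ for all $w,i$. This fails with probability $O(nV)e^{-\Omega(k)}$.

Fix smooth nondecreasing functions $\chi,\zeta:\R\to[0,1]$. The function $\chi$ is $0$ on $(-\infty,0.6]$ and $1$ on $[0.7,\infty)$. The function $\zeta$ is $0$ on $(-\infty,0.5]$, is $1$ on $[1,\infty)$, and has $\zeta'\ge1$ on $[0.6,0.7]$. Let $R_0=4$ and $R_h=2R_{h-1}+5\cdot2^{h/2}$, so that $R_h=O(2^h)$.

For a leaf, let $U_w(q,y):=2+y_w$. For a node of height $h\ge1$, let
\begin{equation}\label{eq:U}
U_w:=(1-\chi(q_{w0}))\,U_{w0}+\chi(q_{w0})\,(U_{w1}+R_{h-1})+2^{h/2}\big[\zeta(q_{w0})+\chi(q_{w1})(2+y_w)\big].
\end{equation}
Client $i$ receives
\[
F_i(x):=-U_V\big(q(x),y_{\cdot,i}(x)\big)+\sum_{\text{blocks}}2^{h/2}(\norm a-3)_+^2,
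\]
where $h$ and $a$ are the height and the rescaled value of the block. Since $U_V$ is affine in $y$, the average $F$ of the $F_i$ is given by the same formula with $y=q$.

\subsection{Three lemmas}

\begin{lemma}\label{lem:geometry}
For a good draw, each $F_i$ is $O(\sqrt nH)$-smooth and $F(0)-\inf F\le R_H$. Moreover, $\norm{\nabla F(x)}<1/200$ implies $q_V(x)>0.7$.
\end{lemma}

\begin{proof}
\emph{Range and monotonicity.} If all $|y_w|\le2$, then $0\le U_w\le R_h$ by induction. Hence $F(0)\le0$ and $F\ge-R_H$. Also $U_{w1}+R_{h-1}\ge U_{w0}$, so $U_w$ is nondecreasing in every variable.

\emph{Smoothness.} For $r=0,1,2$ and $w$ of height $h$, the $r$th derivative in $x$ of $q_w$ is $O(2^{-rh/2})$, and that of $y_{w,i}$ is $O(\sqrt n\,2^{-rh/2})$. Let $B_h^{(r)}$ be the largest norm of the $r$th derivative in $x$ of client $i$'s functions $U_w$ at height $h$. The first two terms of \eqref{eq:U} form a convex combination, so
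\begin{align*}
B_h^{(0)}&\le B_{h-1}^{(0)}+O(\sqrt n\,2^h),\\
B_h^{(1)}&\le B_{h-1}^{(1)}+O(\sqrt n\,2^{h/2}),\\
B_h^{(2)}&\le B_{h-1}^{(2)}+O(2^{-h/2}B_{h-1}^{(1)}+\sqrt n).
\end{align*}
The last two lines use $B_h^{(0)}=O(\sqrt n\,2^h)$, which follows from the first. Thus $B_h^{(1)}=O(\sqrt n\,2^{h/2})$ and $B_H^{(2)}=O(\sqrt nH)$. The penalty term is $2$-smooth.

\emph{One block.} Suppose that the gradient of $F$ in the block of $w$ has the form
\begin{equation}\label{eq:block}
s\frac a{\norm a}-v,\qquad s=2(\norm a-3)_+,\quad v=\beta\rho'(a)\kappa_w,\quad\beta\ge1,
\end{equation}
where $a=a_w$, and that $q_w\le0.7$. We claim that its norm is at least $1/200$.

The Jacobian $\rho'(a)$ has eigenvalue $(1+\norm a^2)^{-3/2}$ along $a$ and $(1+\norm a^2)^{-1/2}$ on $a^\perp$. So $\norm v\ge0.99\cdot17^{-3/2}>0.01$ when $\norm a\le4$. This proves the claim for $\norm a\le3$.

If $\norm a>3$, then $q_w\le0.7$ forces the cosine of the angle between $\kappa_w$ and $a$ to be at most $3/4$. The same holds for $v$, because $\rho'(a)$ shrinks the radial component most. Hence the squared norm of \eqref{eq:block} is at least $s^2+\norm v^2-\frac32s\norm v\ge(s^2+\norm v^2)/4$. Either $s\ge2$ or $\norm v>0.01$, and the claim follows.

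\emph{Down and up the tree.} Let $\norm{\nabla F(x)}<1/200$. We construct an \emph{active} path from the root, along which $U_w$ enters $U_V$ with coefficient one, while every other node of the same height has coefficient zero.

Let $w$ be active and internal. Among the nodes sharing the block of $w0$, only $w0$ contributes to the gradient. By monotonicity and the term $\zeta(q_{w0})$, this block has the form \eqref{eq:block} if $q_{w0}\in[0.6,0.7]$. The claim rules this out, so $\chi(q_{w0})\in\{0,1\}$. We continue to $w0$ in the first case and to $w1$ in the second.

At the active leaf $u$, the term $y_u$ gives the form \eqref{eq:block}, so $q_u>0.7$. An active node with $q_u>0.7$ cannot be a left child. So $u=w1$ for some $w$, and $\chi(q_{w1})=1$. The last term of \eqref{eq:U} now gives the form \eqref{eq:block} for $w$, so $q_w>0.7$. Repeating this argument up to the root yields $q_V>0.7$.
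\end{proof}

\begin{lemma}\label{lem:chain}
Let $F_i^{(j)}$ be $F_i$ with $\chi(q_l)$ and $\zeta(q_l)$ replaced by zero for all $l\ge j$. If $q_l(x)\le0.4$ for all $l\ge j$, then $F_i=F_i^{(j)}$ near $x$. Moreover, $F_i^{(j)}$ depends only on $X_{j,i}$ and on the vectors of the nodes $l<j$.
\end{lemma}

\begin{proof}
The first statement holds because $\chi$ and $\zeta$ vanish below $0.5$. For the second, it suffices to show that the coefficient of $y_l$ contains the factor $\chi(q_{l-1})$ for every $l\ge2$. If $l$ is internal, its predecessor is its right child. If $l$ is a leaf, its predecessor is $u0$, where $u$ is the last node at which the path to $l$ turns right. In both cases, \eqref{eq:U} supplies the factor.
\end{proof}

\begin{lemma}\label{lem:info}
Let $X_1,\dots,X_n\sim\mathcal N(0,I_k)$ be independent, and let $\kappa=\sum_iX_i/\sqrt{nk}$. Let $\Pi$ be a function of them that takes at most $e^I$ values, each on a product set. If $u_1,\dots,u_B$ are vectors in the unit ball determined by $\Pi$, then
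\[
\Pr\Big[\max_s\ip{u_s}\kappa>0.4\Big]\le\frac{100I}{nk}+Be^{-k/50}.
\]
\end{lemma}

\begin{proof}
Given $\Pi$, the $X_i$ are independent. Let ${\rm KL}_i$ be the relative entropy of the conditional law of $X_i$ with respect to $\mathcal N(0,I_k)$. Then $\sum_i\E\,{\rm KL}_i$ is the mutual information between $X$ and $\Pi$, which is at most $I$.

Talagrand's inequality \citep{talagrand} says that any law on $\R^k$ can be coupled with $\mathcal N(0,I_k)$ at mean squared distance at most twice its relative entropy. Apply it conditionally on $\Pi$, independently for each $i$. This gives standard Gaussians $Z_i$ with $\sum_i\E\norm{X_i-Z_i}^2\le2I$. The vector $Z:=\sum_iZ_i/\sqrt{nk}$ has law $\mathcal N(0,I_k/k)$ and is independent of $\Pi$.

Variances add over $i$ both before and after conditioning. By the law of total variance,
\[
\E\norm{\E[\kappa\mid\Pi]}^2=\frac1{nk}\sum_i\E\norm{\E[X_i\mid\Pi]}^2\le\frac{2I}{nk}.
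\]
The expected conditional variance of $\kappa-Z$ is also at most $2I/(nk)$. So $\E\norm{\kappa-Z}^2\le4I/(nk)$. Now apply Markov's inequality to the event $\norm{\kappa-Z}>0.2$, and the Gaussian tail bound to each event $\ip{u_s}Z>0.2$.
\end{proof}

\subsection{Main result}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Scaling.} Take $f_i(x)=AF_i(x/\sigma)$. Choose $A$ and $\sigma$ so that $A/\sigma=400\sqrt\varepsilon$ and the smoothness bound of Lemma~\ref{lem:geometry} becomes $\lambda_{m-1}$. Then $A=O(\varepsilon\sqrt nH/\lambda_{m-1})$. The initial gap is at most $\Delta$ provided that $H2^H\le c'\tau$ for a small constant $c'$.

Let $H$ be the largest such integer, and let $k:=\lfloor m/(2H+1)\rfloor$. Then $V=\Theta(\tau/\log\tau)$ and $k=\Omega(m/\log\tau)$. For large $C$, $k$ exceeds any required constant multiple of $\log(nV)$.

Each $f_i$ depends on at most $m$ coordinates. For a good draw, we thus have $L_{i,j}=0$ for $j\ge m$ and $L_{i,j}\le\lambda_{m-1}\le\lambda_j$ for $j<m$. So good draws are admissible, and on them a correct output has $q_V>0.7$. From now on we work in the unscaled variables.

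\emph{Transcripts.} Record each round by listing its bits in the order of the clients, each tagged with its sender, followed by an end symbol. The alphabet has $2n+1$ symbols, and the cost is the length of the transcript. Let
\[
b:=\Big\lfloor\frac{nk}{2000\ln(2n+1)}\Big\rfloor .
\]
Suppose that the cost is less than $(V-1)b/2$. By truncating the protocol, we may assume this for arbitrary oracle answers. We pad each run with empty rounds at its output point.

\emph{An idealized run.} Run the protocol in phases $j=1,\dots,V$, answering evaluations in phase $j$ with $F_i^{(j)}$. Phase $j$ ends after $b$ symbols, or earlier if the server names a point with $q_j>0.4$. In the latter case we call the phase \emph{short}, and the point is passed to the next phase before it is evaluated.

Condition on the seed and on the vectors of the nodes $l<j$. By Lemma~\ref{lem:chain}, this fixes the run up to the start of phase $j$. Let $\Pi$ be the next $b$ symbols that the protocol would produce if it were answered with $F_i^{(j)}$ throughout. The answers to client $i$ now depend only on $X_{j,i}$. So each value of $\Pi$ is taken on a product set, and $\Pi$ determines the at most $b+1$ points named. By Lemma~\ref{lem:info}, phase $j$ is short with probability at most
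\[
\frac1{20}+(b+1)e^{-k/50}\le\frac1{10}.
\]
By Markov's inequality, with probability at least $4/5$, at most half of the first $V-1$ phases are short. In that case, the output is named before phase $V$.

\emph{Comparison with the real run.} The points named in phase $j$ are independent of $\kappa_l$ for $l>j$. So, except with probability $V^2(b+1)e^{-0.08k}\le1/10$, every point named in any phase $j$ has $q_l\le0.4$ for all $l>j$. On this event, Lemma~\ref{lem:chain} shows that the real and idealized runs coincide.

With probability at least $0.7$, the real output therefore has $q_V\le0.4$. On the other hand, the draw is good with probability at least $0.9$, so a correct protocol outputs a point with $q_V>0.7$ with probability at least $0.45$. This is a contradiction. The cost is thus at least
\[
\frac{(V-1)b}2=\Omega\Big(\frac{\tau\,nm}{\log^2\tau\,\log(2n+1)}\Big),
\]
which is the stated bound.
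\end{proof}

\end{document}
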